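\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Lower bounds for reducing influence maximization to the bipartite case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elkin, Pong and Vavasis analyzed a convex relaxation for finding the $k$ most influential nodes of a bipartite cascade network. They left open whether general networks can be reduced to this case. We bound the number of receivers needed by any reduction that keeps the candidate nodes and the budget. If the reduction must select the best $k$ nodes from every pool of $k+1$ candidates, then some networks with $n$ nodes and depth two need $2^{\Omega(n)}$ receivers, for $k$ proportional to $n$. If it must only order correctly those $k$-sets whose influences differ by more than $\epsilon n$, then the worst-case number of receivers is $k\log(n/k)\,\epsilon^{-2+o(1)}$. This holds when $k\ge3$, $n/k$ exceeds an absolute constant, $\epsilon\to0$ and $\log(1/\epsilon)=o(k\log(n/k))$. In this range random sampling is therefore a nearly optimal reduction. The lower bounds are unconditional and allow arbitrary weights and probabilities in the bipartite network.
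\end{abstract}

\section{Reducing a social network to a bipartite graph}

In the independent cascade model, each arc of a directed graph transmits a message independently with its own probability. The influence of a set of seeds is the expected number of nodes that the message reaches. Kempe, Kleinberg and Tardos \cite{KKT} posed the problem of finding $k$ seeds of maximum influence and gave an approximation algorithm for it.

Elkin, Pong and Vavasis \cite{EPV} sought the exact optimizer by convex relaxation. They work with bipartite networks, in which every arc runs from a sender to a receiver. For deterministic arcs they observe that nothing is lost: a network with $n$ nodes is equivalent to a bipartite one with a sender and a receiver for each node. For the cascade model they suspect that the bipartite assumption does lose generality \cite[Section 3]{EPV}. Their last open question concerns general networks, and they note there that sampling may be the wrong tool if the exact optimizer is wanted.

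We ask how far their reduction can be extended. It keeps one sender for each node, and we retain this feature. Everything else is free: the receivers, their weights and all arc probabilities may be chosen with unlimited computation. The cost is the number of receivers, which is the number of terms in the convex objective of \cite{EPV}.

Our first results confirm the suspicion. Suppose that the bipartite network must select the correct $k$ nodes from every pool of $k+1$ candidates. For $3\le k\le n/6$, it may then need $\binom nk^{\Omega(1)}$ receivers, even when the original network has depth two. The number remains $2^{\Omega(n^{1/5})}$, for a suitable $k$ and with larger depth, when all arcs have the same probability.

Our main results concern approximate reductions. Sampling produces a bipartite network with $O(k\log(en/k)\,\epsilon^{-2})$ receivers that approximates the influence of every $k$-set within $\epsilon n$. It uses only arcs of probability one and ignores the structure of the network, so one might expect a designed reduction to do much better. We prove that this bound is optimal up to a factor $\epsilon^{o(1)}$ in the range given in the abstract, even if only the order of well-separated sets has to be preserved. For fixed $k\ge3$ and small $\epsilon\ge n^{-\lfloor k/3\rfloor/2}$, it is optimal up to a factor $O(\log n)$.

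The sampling reduction is the reverse reachable set method of Borgs, Brautbar, Chayes and Lucier \cite{BBCL}. Related approximations appear in \cite{Bad,Du}, and Sadeh, Cohen and Kaplan \cite{SCK} bound the number of simulations needed to find a near-optimal set. The lower bounds that we know of measure other resources. Computing influence is \#P-hard \cite{CWW}, and \cite{BBCL} bounds the number of queries to the graph. Neither is the obstacle here, since our networks are given explicitly and their influences have closed forms.

The closest earlier results concern the number of bits in a sketch. Liberty, Mitzenmacher, Thaler and Ullman \cite{LMTU} show that sampling is essentially optimal for itemset frequencies, and Chierichetti et al.\ \cite{Chi} give lower bounds for coverage functions. However, a cascade network is determined up to error $\epsilon n$ by $O(n^2\log(n/\epsilon))$ bits, and a single receiver already carries $n$ parameters. Counting bits therefore does not lead much beyond $n$ receivers, whereas our bounds can be exponential in $n$.

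We use matrix rank instead, relying on theorems of Forster \cite{Forster} and Alon \cite{Alon}. Sign rank was applied to order-preserving embeddings by Bilu and Linial \cite{BL}. The device of writing a symmetric function as a combination of a few products is due to Ben-Or; see \cite{SW}. The main new step is an averaging argument that turns information about order into an approximate identity matrix of low rank.

Section~\ref{sec:def} gives the definitions and the upper bounds. Section~\ref{sec:exact} treats exact reductions and Section~\ref{sec:approx} approximate ones. In Section~\ref{sec:pools} we extend the approximate bound for fixed $k$ to reductions that preserve only near-optimal sets within pools.

\section{Bipartite surrogates}\label{sec:def}

A {\em network} is a directed graph on a set $V$ of $n$ nodes in which each arc is live independently with a given probability. For $S\subseteq V$, let $f(S)$ be the expected number of nodes reachable from $S$ along live arcs, including $S$ itself. The {\em depth} is the length of a longest directed path. Logarithms are natural unless a base is shown.

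A {\em surrogate of size $M$} is a function
\begin{equation}\label{eq:sur}
g(S)=\sum_{j=1}^M w_j\Bigl(1-\prod_{i\in S}(1-p_{ij})\Bigr),\qquad S\subseteq V,
\end{equation}
with $w_j\ge0$ and $p_{ij}\in[0,1]$. This is the expected weight of the receivers reached in a bipartite network with senders $V$. All our lower bounds hold even for arbitrary real $w_j$ and $p_{ij}$. In particular, they apply to any objective that is a linear combination of $M$ exponentials of linear forms.

A surrogate that has to reproduce only one optimal set can simply encode that set, so more must be required. We consider two requirements.
\begin{itemize}
\item[{\bf R1}] For every {\em pool} $U\subseteq V$ with $|U|=k+1$, each maximizer of $g$ among the $k$-subsets of $U$ is also a maximizer of $f$ among them.
\item[{\bf R2}] For all $k$-sets $S$ and $T$, if $f(S)>f(T)+\epsilon n$ then $g(S)>g(T)$.
\end{itemize}
Requirement {\bf R2} says that maximizing $g$ over any family of $k$-sets loses at most $\epsilon n$. It holds whenever $g$ is within $\epsilon n/2$ of $f$ on $k$-sets, and for $\epsilon=0$ it implies {\bf R1}. Let $M(n,k,\epsilon)$ be the least $M$ such that every network with $n$ nodes has a surrogate of size at most $M$ satisfying {\bf R2}.

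The following upper bounds are standard.

\begin{theorem}\label{thm:upper}
We have $M(n,k,0)\le\binom nk$, and $M(n,k,\epsilon)\le\lceil2\epsilon^{-2}\log(3\binom nk)\rceil$ for $\epsilon>0$.
\end{theorem}
\begin{proof}
Let $R$ be the set of nodes with a live path to a uniformly random node. Then $f(S)=n\Pr(R\cap S\ne\emptyset)$. For fixed $R$, the indicator of $R\cap S\neq\emptyset$ is a surrogate of size one. The restriction of $f$ to $k$-sets thus lies in the cone generated by these indicators, and Carath\'eodory's theorem gives the first bound.

For the second, take $M$ independent copies of $R$, each with weight $n/M$. By Hoeffding's inequality, the error on a given set exceeds $\epsilon n/2$ with probability at most $2e^{-M\epsilon^2/2}$. Now take a union bound over the $k$-sets.
\end{proof}

We need only one property of surrogates.

\begin{lemma}\label{lem:rank}
Let $(X_x)$, $(Y_y)$ and $(K_i)$ be finite families of subsets of three disjoint parts of $V$, and let $\sum_i\mu_i=0$. If $g$ has size $M$, then the matrix
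\[
D(x,y)=\sum_i\mu_i\,g(X_x\cup Y_y\cup K_i)
\]
has rank at most $M$.
\end{lemma}
\begin{proof}
Write $Q_j(S)=\prod_{i\in S}(1-p_{ij})$. The constant terms in \eqref{eq:sur} cancel, so $D(x,y)=-\sum_{j}w_j\bigl(\sum_i\mu_iQ_j(K_i)\bigr)Q_j(X_x)Q_j(Y_y)$.
\end{proof}

In the constructions below, arcs have probability one unless stated otherwise, and isolated nodes are added to bring the total to $n$. For a real number $c$ we write $c^{(1)}=\max(c,0)$ and $c^{(0)}=\max(-c,0)$.

\section{Exact reductions}\label{sec:exact}

We start with the exact case, which is simpler and introduces the construction. Forster's theorem \cite{Forster} implies that a real matrix whose entries have the strict signs of a Hadamard matrix of order $N$ has rank at least $\sqrt N$.

\begin{theorem}\label{thm:exact}
Let $3\le k\le n/6$, $t=\lfloor(k-1)/2\rfloor$ and $\ell=\lfloor\log_2(n/(3k))\rfloor$. There is a network with $n$ nodes and depth two for which every surrogate satisfying {\bf R1} has size at least $2^{t\ell/2}$.
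\end{theorem}

With Theorem~\ref{thm:upper} this gives $\log M(n,k,0)=\Theta(k\log(n/k))$ in the stated range. For $k=\lfloor n/6\rfloor$ the lower bound is $2^{n/24-O(1)}$.

\begin{proof}
Let $m=t\ell$. There are $m$ {\em middle nodes}, divided into $t$ blocks of size $\ell$. For each block, create two groups of $2^\ell$ senders, called the $X$-group and the $Y$-group, each labeled by $\{0,1\}^\ell$. A sender has arcs to those nodes of its block at which its label is zero.

For $x,y\in\{0,1\}^m$, let $X_x$ and $Y_y$ be the sets of $t$ senders whose labels spell $x$ and $y$. Together they reach $w=m-x^Ty$ middle nodes. If $k$ is even, add one dummy sender. Let $S_{xy}$ consist of $X_x$, $Y_y$ and the dummy, if there is one, so that $|S_{xy}|=k-1$. Give every sender created so far a private out-neighbor.

Next, create {\em top nodes} $v=0,\ldots,m$. Every middle node has an arc to $v$ with probability $1-2^{-v}$. Thus $S_{xy}$ misses $v$ with probability $z^v$, where $z=2^{-w}$. Define
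\[
P(z)=\sum_{v=0}^mc_vz^v=\kappa\prod_{i=0}^{m-1}\Bigl(z-\tfrac34\,2^{-i}\Bigr),
\]
with $\kappa>0$ chosen so that $\sum_v|c_v|=1/2$. At $z=2^{-w}$, exactly $w$ factors are negative and none vanishes.

Finally, add two {\em selectors} $a_0,a_1$, where $a_\sigma$ has an arc to $v$ with probability $c_v^{(\sigma)}$. The number of nodes is at most $4t2^\ell+2m+5\le3k2^\ell\le n$. We have
\[
f(S_{xy}\cup\{a_1\})-f(S_{xy}\cup\{a_0\})=P(2^{-w}),
\]
and this has sign $(-1)^m(-1)^{x^Ty}$.

Consider the pool $S_{xy}\cup\{a_0,a_1\}$. Dropping a selector reduces the influence by at most $3/2$, while dropping any other member reduces it by at least $2$. The optimal $k$-subset is therefore unique, and it is the better of the two sets compared above. By {\bf R1}, the matrix $g(S_{xy}\cup\{a_1\})-g(S_{xy}\cup\{a_0\})$ has the strict signs of a Hadamard matrix of order $2^m$. Lemma~\ref{lem:rank} and Forster's theorem complete the proof.
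\end{proof}

The recovery theorem for cascades in \cite{EPV} assumes that all arcs have the same probability. This assumption does not restore a polynomial reduction.

\begin{theorem}\label{thm:uniform}
Fix $p\in(0,1)$. For all large $n$ there are a budget $k$ and an acyclic network with $n$ nodes, all of whose arcs have probability $p$, for which every surrogate satisfying {\bf R1} has size $2^{\Omega(n^{1/5})}$. The implied constant depends on $p$.
\end{theorem}
\begin{proof}
In this proof every arc has probability $p$. Let $m\ge3$ and $k=2m+1$. For $1\le i\le m$ and $b\in\{0,1\}$, create senders $X_{ib}$ and $Y_{ib}$. Create $m$ middle layers, each containing a node $(i,b)$ with arcs from $X_{ib}$ and $Y_{ib}$. A top node of {\em class} $v\in\{0,\ldots,m\}$ will have arcs from all nodes of the first $v$ layers. Let $S_{xy}$ consist of the senders $X_{ix_i}$ and $Y_{iy_i}$.

In any one layer, the nodes $(i,0)$ and $(i,1)$ both fail to reach a given adjacent top node with probability $\theta_0=1-2p^2+p^3$ if $x_i=y_i$. If $x_i\ne y_i$, this probability is $\theta_1=(1-p^2)^2<\theta_0$. So if $x$ and $y$ have Hamming distance $w$, a top node of class $v$ is missed with probability $z_w^v$, where $z_w=\theta_0^{m-w}\theta_1^w$.

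The numbers $z_0,\ldots,z_m$ lie in $(0,1)$ and are separated by at least $e^{-O(m)}$. Lagrange interpolation and scaling give $P(z)=\sum_{v=0}^mc_vz^v$ with
\[
\textstyle\sum_v|c_v|\le1,\qquad P(z_w)=\delta(-1)^{\lfloor w/2\rfloor},\qquad\delta\ge e^{-O(m^2)}.
\]
By greedy expansion in powers of $p$, each $|c_v|$ is within $\delta/(2m+2)$ of a sum of $O(m^2)$ terms $p^j$ with $1\le j\le O(m^2)$.

Add selectors $a_0,a_1$. For each term $p^j$ in the expansion of $|c_v|$, create a new top node of class $v$. Join it by a new path of $j$ arcs from $a_1$ if $c_v>0$, and from $a_0$ otherwise. Attach to the other selector a new dead-end path of $j-1$ arcs. The contributions of the dead-end path and of the interior of the first path cancel. Hence $f(S_{xy}\cup\{a_1\})-f(S_{xy}\cup\{a_0\})$ is within $\delta/2$ of $P(z_w)$ and has the same sign.

Each selector reaches $O(m^3)$ nodes in expectation. Give each sender $X_{ib}$, $Y_{ib}$ enough private out-neighbors, $O(m^3)$ in number, that dropping it from the pool $S_{xy}\cup\{a_0,a_1\}$ costs more than dropping a selector. The network has $O(m^5)$ nodes. As before, {\bf R1} forces $g(S_{xy}\cup\{a_1\})-g(S_{xy}\cup\{a_0\})$ to have the strict sign $(-1)^{\lfloor w/2\rfloor}$.

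Now restrict to $x=(x',b,0)$ and $y=(y',0,b')$, where $x',y'\in\{0,1\}^{m-2}$ and the bits $b,b'$ make the Hamming weights $|x|,|y|$ even. Then $w/2=|x|/2+|y|/2-x'^Ty'$. The signs therefore form a Hadamard matrix of order $2^{m-2}$, and the size of $g$ is at least $2^{m/2-1}$.
\end{proof}

\section{Approximate reductions}\label{sec:approx}

In the last section the differences in influence were exponentially small. We now allow an error of $\epsilon n$ and compare the result with sampling.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\lambda=k\log(n/k)$ and $L=\log(1/\epsilon)$. If $3\le k\le n/C$ and $C\le L\le\lambda/C$, then
\[
M(n,k,\epsilon)\ge\frac{\lambda}{\epsilon^2}\exp\Bigl(-C\sqrt L-\frac{CL}{\log(\lambda/L)}\Bigr).
\]
\end{theorem}

Together with Theorem~\ref{thm:upper}, this gives $M(n,k,\epsilon)=\lambda\,\epsilon^{-2+o(1)}$ when $3\le k\le n/C$, $\epsilon\to0$ and $L=o(\lambda)$. For fixed small $\epsilon$ and large $\lambda$ it gives $M(n,k,\epsilon)=\Theta(\lambda)$. The next bound is sharper when $k$ is fixed and $\epsilon$ is polynomially small.

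\begin{theorem}\label{thm:fixed}
There is an absolute constant $C$ such that, if $3\le k\le n/C$ and $0\le\epsilon\le C^{-k}$, then
\[
M(n,k,\epsilon)\ge C^{-k}\min\{\epsilon^{-2},\,(n/k)^{\lfloor k/3\rfloor}\}.
\]
\end{theorem}

Both bounds are attained by networks of depth two, and both rest on the following lemma of Alon \cite{Alon}. We include its short proof in the form that we need.

\begin{lemma}\label{lem:alon}
Let $D$ be a real $N\times N$ matrix of rank $R$, with unit diagonal and all other entries at most $\eta>0$ in absolute value. Then $R\ge\frac12\min(N,\eta^{-2})$. Moreover, if $j\ge1$ is an integer with $N\eta^{2j}\ge1$, then $R\ge j\,(\eta^{-2}/(2e)-1)$.
\end{lemma}
\begin{proof}
Every real square matrix has rank at least its squared trace divided by its squared Frobenius norm. The entrywise $j$th power of $D$ therefore has rank at least $1/(N^{-1}+\eta^{2j})$. Taking $j=1$ gives the first claim. This power also has rank at most $\binom{R+j-1}{j}\le(e(R+j)/j)^j$, which gives the second.
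\end{proof}

There is an obstacle to using this lemma. Requirement {\bf R2} says only that $g$ is approximately an unknown increasing function of $f$. That function may be very steep in some places, so a small difference in $f$ need not give a small difference in $g$. We will add senders that shift $f$ by prescribed amounts, and then sum over the shifts. Small differences will telescope, while large differences can be placed where the unknown function increases most.

Throughout the rest of this section, let
\[
t=\lfloor k/3\rfloor,\qquad\ell=\lfloor\log_2(n/(20k))\rfloor,
\]
and assume $\ell\ge2$. The construction takes the following data.
\begin{itemize}
\item An alphabet $A\subseteq\{\pm1\}^q$ with $A=-A$, $|A|\le2^\ell$ and $q\le2^\ell$. For $x,y\in A^t$, regarded as vectors of length $m=tq$, let $\rho(x,y)=x^Ty/m$.
\item A set $\mathcal W\subseteq A^t$ of $N$ words.
\item A polynomial $P(z)=\sum_{v=0}^dc_vz^v$ with all $|c_v|\le1$ and $d+1\le n/20$. We write $\kappa(\rho)=P(e^{\rho-3})$.
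\end{itemize}

\begin{lemma}\label{lem:ruler}
Let $2^{1-t\ell}\le\epsilon\le1/90$, and let $s\ge1$ be an integer. Suppose that
\begin{align}
|\kappa(\pm\rho(x,y))|&\le\epsilon\quad\text{for all distinct }x,y\in\mathcal W,\label{eq:off}\\
|\kappa(\pm1)|&\ge120(d+1)s\epsilon.\label{eq:diag}
\end{align}
Then there is a network with $n$ nodes and depth at most two with the following property. If it has a surrogate of size $M$ satisfying {\bf R2}, then some $N\times N$ matrix of rank at most $M$ has unit diagonal and all other entries at most $3/s$ in absolute value.
\end{lemma}
\begin{proof}
Let $\Delta=\epsilon n$ and $B=\lceil1/(10\epsilon)\rceil\le1/(9\epsilon)$. Let $J$ be the least integer with $2^J>3B$. Then $2^J\le6B$ and $2^{J+1}\le2/\epsilon$, so $J+1\le t\ell$.

\medskip\noindent{\em The network.}
The senders form $k$ groups: $t$ $X$-groups and $t$ $Y$-groups, each labeled by $A$, and $k-2t\ge t$ control groups, each labeled by $\{0,1\}^\ell$.

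The middle nodes are the pairs $(i,\pm1)$ for $1\le i\le m$, and the coordinates $i$ are divided into $t$ blocks of length $q$. A sender in the $j$th $X$-group or $Y$-group has an arc to one node $(i,\pm1)$ for each $i$ in block $j$, with the sign given by its label. The senders $X_x$ and $Y_y$ spelling $x,y\in A^t$ then reach exactly $m(3-\rho)/2$ middle nodes, where $\rho=\rho(x,y)$.

For each $v=0,\ldots,d$ there are $h=\lfloor n/(20(d+1))\rfloor$ top nodes of class $v$. Every middle node has an arc to each of them with probability $1-e^{-2v/m}$. So $X_x\cup Y_y$ misses a top node of class $v$ with probability $e^{v(\rho-3)}$.

A choice of one sender from each control group spells a string of at least $J+1$ bits. We read its first bit as a selector $\sigma$ and the next $J$ bits as the binary digits of a shift $r$. The remaining bits are set to zero, and the resulting set of senders is denoted $K_{\sigma r}$. A sender whose label carries the selector value $\sigma$ has an arc to each top node of class $v$ with probability $c_v^{(\sigma)}$. For $0\le i<J$ there is a separate set $Z_i$ of $\lceil2^i\Delta\rceil$ nodes. A sender whose label sets the digit of value $2^i$ to one has an arc to each node of $Z_i$ with probability $2^i\Delta/|Z_i|$.

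There are at most $n/20$ senders, at most $n/20$ middle nodes and at most $n/20$ top nodes. The sets $Z_i$ contain at most $6B\Delta+J\le2n/3+n/20$ nodes in all. The total is less than $n$.

\medskip\noindent{\em Test sets.}
For $x\in\mathcal W$, $y\in\mathcal W\cup-\mathcal W$, $\sigma\in\{0,1\}$ and $0\le r\le3B$, define the {\em test set} $S(x,y,\sigma,r)=X_x\cup Y_y\cup K_{\sigma r}$. It contains one sender from each group. Its influence is $k+\Delta\bigl(F_\sigma(\rho(x,y))+r\bigr)$, where
\[
F_\sigma(\rho)=\frac1\Delta\Bigl(\frac{m(3-\rho)}2+h\sum_{v=0}^d\bigl(1-(1-c_v^{(\sigma)})e^{v(\rho-3)}\bigr)\Bigr).
\]
We call $F_\sigma(\rho(x,y))+r$ the {\em level} of the test set.

Each $F_\sigma$ is nonincreasing on $[-1,1]$ and takes values in $[0,B]$. Also $F_1-F_0=h\kappa/\Delta$, and $n/(40(d+1))\le h\le n$. Thus \eqref{eq:off} and \eqref{eq:diag} give
\begin{equation}\label{eq:F}
|F_1-F_0|\le1\ \text{ at }\pm\rho(x,y)\text{ for distinct }x,y\in\mathcal W,
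\qquad|F_1-F_0|\ge3s\ \text{ at }\pm1.
\end{equation}

For an integer $u$, let $\phi(u)$ be the largest value of $g$ on a test set of level at most $u$. If there is no such set, let $\phi(u)$ be a fixed number below all values of $g$. The function $\phi$ is nondecreasing. By {\bf R2}, a test set $S$ whose level has ceiling $u$ satisfies
\begin{equation}\label{eq:sandwich}
\phi(u-2)<g(S)\le\phi(u).
\end{equation}

\medskip\noindent{\em Choice of the shifts.}
Let $\delta(u)=\phi(u+s)-\phi(u)$. Choose an integer $u^*\in[B,3B]$ that maximizes $\delta$ on this interval. Let $\tau=1$ if $u^*\le2B$, and $\tau=-1$ otherwise.

Let $\alpha$ be the smaller and $\beta$ the larger of $\lceil F_0(\tau)\rceil$ and $\lceil F_1(\tau)\rceil$. By \eqref{eq:F}, $0\le\alpha$ and $\alpha+3s\le\beta\le B$. Define
\[
r_0=\begin{cases}u^*+2s+1-\beta&\text{if }\tau=1,\\u^*-\alpha&\text{if }\tau=-1,\end{cases}
\qquad I=\{r_0-s+1,\ldots,r_0\}.
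\]
In both cases $I\subseteq[0,3B]$, and every $r\in I$ satisfies
\begin{equation}\label{eq:straddle}
\alpha+r\le u^*,\qquad\beta+r-2\ge u^*+s.
\end{equation}
For $x,y\in\mathcal W$, let
\[
D(x,y)=\sum_{r\in I}\bigl(g(S(x,\tau y,1,r))-g(S(x,\tau y,0,r))\bigr).
\]
By Lemma~\ref{lem:rank}, $D$ has rank at most $M$.

\medskip\noindent{\em Diagonal entries.}
If $x=y$, then $\rho(x,\tau y)=\tau$. For each $r\in I$, \eqref{eq:sandwich} and \eqref{eq:straddle} show that the test set of higher level has $g>\phi(u^*+s)$, while the other has $g\le\phi(u^*)$. The higher one has the same selector for every $r$. Hence
\[
|D(x,x)|>s\,\delta(u^*)\ge0.
\]

\medskip\noindent{\em Other entries.}
Let $x\ne y$, put $\rho=\tau\rho(x,y)$, and let $b=\max_\sigma\lceil F_\sigma(\rho)\rceil\in[0,B]$. By \eqref{eq:F} and \eqref{eq:sandwich}, both values of $g$ in the term with shift $r$ lie in $(\phi(b+r-3),\phi(b+r)]$. The sum therefore telescopes:
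\begin{equation}\label{eq:tele}
|D(x,y)|\le\sum_{r\in I}\bigl(\phi(b+r)-\phi(b+r-3)\bigr)=\sum_{i=0}^2\delta(b+r_0-s-i).
\end{equation}
We claim that the three arguments of $\delta$ lie in $[B,3B]$.

If $\tau=1$, then $b\ge\beta$ because each $F_\sigma$ is nonincreasing. The arguments equal $u^*+(b-\beta)+s+1-i$. Since $0\le b-\beta\le B-3s$, they lie in $[u^*,u^*+B]$, and in this case $u^*\le2B$.

If $\tau=-1$, monotonicity gives $\lceil F_\sigma(\rho)\rceil\le\alpha$ for one value of $\sigma$, so $b\le\alpha+1$ by \eqref{eq:F}. The arguments equal $u^*+(b-\alpha)-s-i$. Since $-(B-3s)\le b-\alpha\le1$, they lie in $[u^*-B,u^*]$, and in this case $u^*>2B$. This proves the claim.

By the choice of $u^*$, \eqref{eq:tele} now gives $|D(x,y)|\le3\delta(u^*)$. Dividing each row of $D$ by its diagonal entry yields the required matrix.
\end{proof}

It remains to choose the words and the polynomial. We will use the inequalities
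\begin{equation}\label{eq:lip}
e^{-4}|\rho-\rho'|\le|e^{\rho-3}-e^{\rho'-3}|\le|\rho-\rho'|,\qquad\rho,\rho'\in[-1,1].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $A=\{\pm1\}^\ell$, so that $m=t\ell$. For large $C$ we have $m\ge\lambda/5$, and hence $2^{1-t\ell}\le\epsilon\le1/90$. Define $\gamma\in(0,1)$, $d$ and $\Psi$ by
\[
\gamma^2=\max\Bigl\{e^{-\sqrt L},\frac{16L}m\Bigr\},\qquad d=\Bigl\lceil\frac L{\log(1/\gamma)}\Bigr\rceil,\qquad\Psi=\sqrt L+\frac L{\log(\lambda/L)}.
\]
For large $C$ we have $m/(16L)\ge(\lambda/L)^{1/2}$, so $d\le4\Psi\le L/25$. In particular $d+1\le L\le n/20$.

Two independent uniform words satisfy $|\rho|>\gamma$ with probability at most $2e^{-\gamma^2m/2}$. By a union bound, there is a set $\mathcal W$ of $N=\lceil e^{\gamma^2m/8}\rceil$ words with $|\rho(x,y)|\le\gamma$ for all distinct $x,y\in\mathcal W$.

Let $P(z)=((z-e^{-3})/2)^d$, whose coefficients are at most one in absolute value. By \eqref{eq:lip}, $|\kappa(\rho)|\le\gamma^d\le\epsilon$ for $|\rho|\le\gamma$, and $|\kappa(\pm1)|\ge e^{-5d}$. Since $120(d+1)\le e^{6d}$, Lemma~\ref{lem:ruler} applies with
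\[
s=\lfloor e^{-11d}/\epsilon\rfloor\ge e^{-11d}/(2\epsilon)\ge e^{L/2}/2.
\]

Now apply Lemma~\ref{lem:alon} with $\eta=3/s\ge\epsilon$ and $j=\lfloor\gamma^2m/(16L)\rfloor\ge1$. Its hypothesis holds because $N\eta^{2j}\ge e^{\gamma^2m/8-2jL}\ge1$. As $\eta$ is small, we obtain
\[
M(n,k,\epsilon)\ge\frac{j}{6\eta^2}\ge\frac{\lambda e^{-\sqrt L}}{160L}\cdot\frac{e^{-22d}}{216\,\epsilon^2}\ge\frac\lambda{\epsilon^2}\,e^{-O(\Psi)},
\]
with an absolute implied constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $A$ consist of the rows of a Hadamard matrix of order $q=2^{\ell-1}$ and their negatives. Let $\mathcal W$ consist of all words formed from the rows themselves. Then $N=2^{(\ell-1)t}\ge(n/(80k))^t$, and distinct words have $\rho\in\{0,1/t,\ldots,(t-1)/t\}$. Take
\[
P(z)=\prod_{i=-(t-1)}^{t-1}\frac{z-e^{i/t-3}}2,\qquad d=2t-1.
\]
Its coefficients are at most one in absolute value, and the left side of \eqref{eq:off} vanishes. By \eqref{eq:lip},
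\[
|\kappa(\pm1)|\ge\prod_{j=1}^{2t-1}\frac{e^{-4}j}{2t}\ge e^{-10t}.
\]

Let $\epsilon'=\max(\epsilon,N^{-1/2})\ge2^{1-t\ell}$. Requirement {\bf R2} for $\epsilon$ implies {\bf R2} for $\epsilon'$. For large $C$ we have $\epsilon'\le e^{-10t}/(240t)$, so Lemma~\ref{lem:ruler} applies to $\epsilon'$ with $s=\lfloor e^{-10t}/(240t\epsilon')\rfloor\ge1$. Since $s^2\le N$, the first part of Lemma~\ref{lem:alon} gives
\[
M(n,k,\epsilon)\ge s^2/18\ge e^{-O(t)}\min(\epsilon^{-2},N).\qedhere
\]
\end{proof}

\section{On preserving only the best set in a pool}\label{sec:pools}

Requirement {\bf R2} compares arbitrary pairs of sets, including sets that would never be selected. For fixed $k$, this is not what makes the surrogate large.

\begin{theorem}\label{thm:pools}
For each $k\ge3$ there is $c_k>0$ such that the following holds for all large $n$ and all $0\le\epsilon\le c_k$. There is a network with $n$ nodes and depth at most two on which any surrogate $g$ with the property below has size at least $c_k\min\{\epsilon^{-2},n^{\lfloor k/3\rfloor}\}$. The property is that, in every pool of $2k$ nodes, each $k$-subset maximizing $g$ has influence within $\epsilon n$ of the best $k$-subset of that pool.
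\end{theorem}
\begin{proof}
Let $n_0=\lfloor n/(4k+2)\rfloor$ and $\epsilon_0=\epsilon n/n_0<1$. Start from the network in the proof of Theorem~\ref{thm:fixed} for $(n_0,k,\epsilon_0)$, and call its influence function $f_0$. That proof uses {\bf R2} only on test sets, each of which has one sender in each of $k$ groups.

Replace every sender by a red and a blue copy with the same outgoing arcs. Arrange the resulting $2k$ groups on a cycle in alternating colors. For each edge of this cycle, add a block of $2n_0$ new nodes, with arcs from all senders in the two incident groups. There are at most $n$ nodes.

Let $S,T$ be test sets with $f_0(S)>f_0(T)+\epsilon_0n_0$, and consider the pool $S^{\rm red}\cup T^{\rm blue}$. A cycle of length $2k$ has exactly two vertex covers of size $k$. So the only $k$-subsets of the pool that reach every block are $S^{\rm red}$ and $T^{\rm blue}$. Their influences are $4kn_0+f_0(S)$ and $4kn_0+f_0(T)$. Every other $k$-subset has influence at most $4kn_0-n_0$.

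Hence $S^{\rm red}$ is the only $k$-subset within $\epsilon n$ of the best, and it follows that $g(S^{\rm red})>g(T^{\rm blue})$. In the same way, $g(S^{\rm blue})>g(T^{\rm red})$. The function $S\mapsto g(S^{\rm red})+g(S^{\rm blue})$ is thus a surrogate for the original network, of twice the size of $g$, that satisfies {\bf R2} on test sets. The bound of Theorem~\ref{thm:fixed} applies to it.
\end{proof}

\section{Conclusions}

We have studied reductions to the bipartite case that keep the candidates and the budget. With deterministic arcs, $n$ receivers always suffice. In the cascade model, a second layer of arcs can already force exponentially many receivers if optimizers are to be preserved in every pool. When an error is allowed, sampling is close to the best possible reduction in the ranges of Theorems~\ref{thm:main} and~\ref{thm:fixed}. An extension of the relaxation of \cite{EPV} to general networks that is exact in this sense must therefore use a different form of objective, or exploit special structure in the network.

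The first remaining question is whether the factor $\epsilon^{o(1)}$ in Theorem~\ref{thm:main} can be removed. It arises mainly because the polynomial $P$ must be small on a whole interval.

The second is whether the approximate bounds persist when all arcs have the same probability. We have treated equal probabilities only in the exact case.

The last concerns reductions that introduce auxiliary senders and enlarge the budget. Maximizing over the auxiliary choices destroys the rank bound of Lemma~\ref{lem:rank}, so our results do not cover them.

\end{document}
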